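# When Can the Approximate Linear Program Be Trusted? Safety Certificates for Constrained Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programming solves constrained Bayesian reinforcement learning by replacing the posterior with a finite belief model. We ask how large this model must be for the costs it predicts to be accurate at every discount factor. The obstacle is that a controller can use its beliefs about some parameters as working memory, and so detect that another parameter has been approximated. Consider $K$ independent Bernoulli parameters and $S\ge \mathrm{poly}(K)$ states. We prove that every model that approximates each parameter separately needs $2^{\Omega(K)}\log S$ bits. A model that couples the parameters, by freezing their counts at staggered thresholds, needs only $O(K^2\log S)$ bits, which is optimal among freezing rules. The construction works for all Dirichlet priors and yields near-optimal controllers that meet their budgets exactly.

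## 1 Introduction

A learning agent often has to keep some cost, such as the risk of an irreversible failure, within a budget. Constrained Bayesian reinforcement learning (BRL) states this requirement as a constrained MDP (CMDP) [Altman, 1999] with a prior over its transition probabilities. Lee *et al.* [2017] solve the problem by keeping finitely many beliefs and letting each updated belief "slip" to one of them. A linear program (LP) then returns a finite state controller together with a prediction of its costs.

Their analysis compares the optimal values of the exact and approximate problems. Safety depends on a different comparison, between the cost that the LP predicts and the cost that its controller incurs. At a fixed discount factor, these can be made close by keeping exact counts up to the effective horizon. That remedy grows without bound as $\gamma\to1$, and it cannot certify the probability of ever failing.

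Other finite approximations have a similar dependence. The count thresholds of Ross *et al.* [2011] and the belief abstractions of Arumugam and Singh [2022] grow with the horizon. So do the error bounds for approximate information states [Subramanian *et al.*, 2022] and quantized beliefs [Kutay *et al.*, 2026]. Horizon-free results exist for episodic regret [Zhang *et al.*, 2022] and for optimal values under finitely supported priors [Bordais and Raskin, 2026]. They do not certify the controllers of a finite belief model.

This paper asks which belief models make the LP's constraints reliable at all horizons simultaneously. We call such models *faithful*. To our knowledge, neither their existence nor their size has been studied. We obtain four results.

- Faithful models exist for every Dirichlet prior, with no mixing assumption (Theorem 1). For $K$ uniformly distributed Bernoulli parameters and error $\delta$, a belief takes $O(K^2\log(SK/\delta))$ bits.
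- Although the prior and every posterior factor over the parameters, a faithful model that also factors needs exponentially many bits in $K$. This holds for arbitrary slip kernels (Theorem 2).
- The quadratic dependence on $K$ is optimal among models that update exactly and then stop (Theorem 3).
- Capping all counts at $N$ can fail even when the LP has a unique solution. On one fixed CMDP, the violation exceeds a constant for every large $N$ once $\gamma$ is close to 1 (Theorem 4).

Our perturbation lemma refines horizon-free bounds of O'Cinneide [1993] and Solan [2003]. The lower bounds use the random-walk amplifier of finite-memory hypothesis testing [Hellman and Cover, 1970], and a storage scheme reminiscent of rewriting codes [Rivest and Shamir, 1982].

## 2 Background

The unknown parameters are independent probability vectors $\theta_k\sim\mathrm{Dir}(\alpha_k)$, $k=1,\dots,K$, which we call *dice*. Let $D$ be their total number of faces. A *coin* is a two-faced die with the uniform prior, and its $\theta_k$ is identified with the probability of heads.

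In a finite CMDP on these dice, each state-action pair either has a known transition distribution or rolls one die. The face determines the next state, and distinct faces lead to distinct states. Several pairs may share a die. This covers independent Dirichlet rows, as well as the parameter sharing of the "tied" and "semi" priors of Lee *et al.* [2017].

The reward $R$ and the costs $C_j$ take values in $[0,1]$. For any such payoff $f$ and any $\gamma\in(0,1)$, the normalized Bayesian value of a policy $\pi$ is
$$V_f^\pi=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t f(s_t,a_t),$$
where the expectation includes the prior. Let $\mathrm{OPT}$ be the supremum of $V_R^\pi$ over history-dependent policies with $V_{C_j}^\pi\le c_j$ for all $j$.

A *belief model* consists of a finite set $\widehat B$ of nodes, an initial node $b_0$, strictly positive predictions $p_k(b)$ for each die, and a slip kernel $W(b'\mid b,k,i)$. The kernel is applied when die $k$ shows face $i$. Storing a node takes $\log_2|\widehat B|$ bits.

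A *controller* is a rule $\pi(a\mid s,b)$. Its true value $V_f^\pi$ is obtained when faces are drawn from $\theta_k$. Its predicted value $\widehat V_f^\pi$ is obtained when they are drawn from $p_k(b)$. The latter process is a finite MDP with kernel $\widehat T$, and the approximate LP is
$$
\begin{aligned}
\max_{y\ge0}\ &\sum_{s,b,a} y(s,b,a)R(s,a)\\
\text{s.t. }&\sum_{a'}y(s',b',a')=(1-\gamma)\mathbf 1\{(s',b')=(s_0,b_0)\}+\gamma\sum_{s,b,a}\widehat T(s',b'\mid s,b,a)\,y(s,b,a)\quad\forall s',b',\\
&\sum_{s,b,a} y(s,b,a)C_j(s,a)\le c_j\quad\forall j .
\end{aligned}\tag{1}
$$
A solution is executed as the controller $\pi(a\mid s,b)\propto y(s,b,a)$.

## 3 Safety Certificates via Staggered Freezing

### 3.1 Faithful Belief Models

**Definition 1.** A belief model is *$(S,\delta)$-faithful* if $|V_f^\pi-\widehat V_f^\pi|\le\delta$ for every CMDP on the dice with at most $S$ states, every $\gamma$, every payoff $f$ and every controller $\pi$.

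This is exactly the condition under which the LP is safe to use.

**Proposition 1.** *A model is $(S,\delta)$-faithful if and only if, on every CMDP with at most $S$ states and for every $\gamma$, each optimal solution of (1) exceeds each budget by at most $\delta$ when executed.*

*Proof.* Faithfulness clearly suffices. If it fails, then after possibly replacing $f$ by $1-f$, some controller has $V_f^\pi>\widehat V_f^\pi+\delta$. Take $R=C=f$ and $c=\widehat V_f^\pi$. The occupancy measure of $\pi$ is then optimal in (1). Because predictions are positive, it determines $\pi$ at every reachable pair $(s,b)$. □

A faithful model cannot forget. Suppose that repeated rolls of a coin always lead to the same closed class of nodes, as they do under a kernel of full support. The model then makes the first roll asymptotically independent of a roll at a late random time. Their true covariance is $1/12$.

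We study two natural families of models.

- In a **factored** model, $\widehat B=\prod_k\widehat B_k$. Coordinate $k$ alone determines $p_k$. It changes only when die $k$ is rolled, by an arbitrary kernel that depends on that coordinate and the face. Per-parameter caps, grids, sliding windows and randomized slips are all factored.
- In a **freezing** model, a node is a vector $n=(n_{k,i})$ of recorded counts, and $p_k$ is the mean of $\mathrm{Dir}(\alpha_k+n_k)$. Each node designates some dice as *frozen* and the rest as *active*, by an arbitrary rule under which frozen dice stay frozen. Rolls of active dice are recorded, and rolls of frozen dice leave the node unchanged.

In a freezing model, we call $|n_k|=\sum_i n_{k,i}$ the *size* of die $k$.

### 3.2 Staggered Freezing

Suppose that coin 1 is frozen while coins 2 and 3 are active. A controller can roll coin 1 repeatedly, following each head with a roll of coin 2 and each tail with a roll of coin 3. The sizes of these two coins then store the observations that the model meant to discard, and they can reveal that $p_1\ne\theta_1$.

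A die should therefore freeze only when its size far exceeds the number of updates still available to the others. Algorithm 1 enforces this.

**Algorithm 1** Staggered freezing with integer base $F\ge2$

```
Initially all counts are 0, all dice are active, and r = K.
When an active die k shows face i:
    n[k,i] ← n[k,i] + 1
    while some active die has size at least F^r:
        freeze a largest active die
        r ← r − 1
```

The frozen set is a function of the counts. It consists of the $j$ largest dice, where $j$ is maximal such that the $i$-th largest size is at least $F^{K-i+1}$ for all $i\le j$. No size exceeds $F^K$, so
$$|\widehat B|\le(F^K+1)^D. \tag{2}$$

## 4 Theoretical Analysis

We first show that Algorithm 1 is faithful and then prove the lower bounds.

### 4.1 Upper Bound

Classical relative perturbation bounds scale with the total number of states of a chain, here $S|\widehat B|$. We need a bound that scales with the square root of the number of belief updates.

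**Lemma 1.** *Let $P$ be a finite Markov chain that is almost surely absorbed in one of two states, 0 and 1. Partition the other states into layers of at most $m$ states. Suppose that every possible trajectory has at most $L$ stays, where a stay is a maximal run within one layer. If a kernel $P'$ satisfies $|P'-P|\le\zeta P$ entrywise, then the two probabilities of absorption at 1 differ by at most $2\zeta m\sqrt L$.*

*Proof.* We may assume $\zeta\le1/2$. For $\lambda\in[0,1]$, the kernel $P_\lambda=P+\lambda(P'-P)$ has the same support as $P$, and $|P'-P|\le2\zeta P_\lambda$. Let $v_\lambda(z)$ be its absorption probability from $z$. Under $P_\lambda$, the process $X_t=v_\lambda(Z_t)$ is a martingale in $[0,1]$. Differentiating $v_\lambda=P_\lambda v_\lambda$ gives
$$
\left|\frac{dv_\lambda(Z_0)}{d\lambda}\right|
=\left|\mathbb E\sum_t\sum_z(P'-P)(z\mid Z_t)\,\big(v_\lambda(z)-X_t\big)\right|
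\le2\zeta\,\mathbb E\sum_t|X_{t+1}-X_t|.
$$

Consider a stay $[\sigma,\sigma')$ and a state $z$ of its layer. The process $|X_t-v_\lambda(z)|$ is a submartingale. Whenever $Z_t=z$, its increment equals $|X_{t+1}-X_t|$. Hence, conditionally on the history at time $\sigma$,
$$
\mathbb E\sum_{\sigma\le t<\sigma',\ Z_t=z}|X_{t+1}-X_t|
\le\mathbb E|X_{\sigma'}-v_\lambda(z)|-|X_\sigma-v_\lambda(z)|
\le\mathbb E|X_{\sigma'}-X_\sigma|.
$$

The increments $X_{\sigma'}-X_\sigma$ of the at most $L$ stays are orthogonal, with total variance at most $1/4$. Sum over $z$ and over stays, and apply Cauchy–Schwarz. This gives $\mathbb E\sum_t|X_{t+1}-X_t|\le m\sqrt L/2$. Integrating over $\lambda$ finishes the proof. □

**Theorem 1.** *Let $\alpha_*=\min(1,\min_{k,i}\alpha_{k,i})$. Choose $\xi>0$ with $\Pr(\min_{k,i}\theta_{k,i}<\xi)\le\delta/(2K)$, and let*
$$F\ge\frac{16S^2K^3D}{\alpha_*\xi\delta^2}.$$
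*Then staggered freezing is $(S,\delta)$-faithful. Moreover, on every CMDP with at most $S$ states, for all $\gamma$ and $f$,*
$$\max_{\text{controllers }\pi}\widehat V_f^\pi\ \ge\ \sup_{\text{policies }\pi}V_f^\pi-\delta. \tag{3}$$

*Proof.* Draw $\theta$ from the prior, and give each die an infinite stack of independent outcomes with law $\theta_k$. For $0\le r\le K$, define *world $r$* as follows. Rolls of active dice are read from the stacks. Rolls of a frozen die use fresh randomness, with law $\theta_k$ if it was among the first $r$ dice to freeze, and with law $p_k(b)$ otherwise. World 0 is the approximate model and world $K$ is the true process.

Worlds $r-1$ and $r$ coincide until the time $\sigma$ at which the $r$-th die, say $k$, freezes. Condition on the history up to $\sigma$ and on the parameters of the first $r-1$ frozen dice. Every roll of the other dice has been recorded, so their parameters are independent Dirichlets with the recorded counts.

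Condition further on $\theta_k$. Under a fixed controller, the future in either world is a finite Markov chain on pairs $(s,b)$. The two chains differ only in the law of die $k$, by a relative amount of at most
$$\zeta=\max_i|\theta_{k,i}/p_{k,i}-1|.$$

Represent discounting by absorbing the chain with probability $1-\gamma$ at each step, in state 1 with conditional probability $f(s,a)$. Use the nodes $b$ as layers. Each of the remaining $K-r$ dice records at most $F^{K-r}$ more rolls, so there are at most $KF^{K-r}$ stays. By Lemma 1, the continuation values differ by at most
$$\min\left(1,\ 2\zeta S\sqrt{KF^{K-r}}\right). \tag{4}$$

We now average (4). The Dirichlet variance formula gives
$$\mathbb E[\zeta^2\mid\text{history}]\le\sum_i\frac1{\alpha_{k,i}+n_{k,i}}.$$
Die $k$ has size at least $N=F^{K-r+1}$. The right side is therefore at most
$$\Phi=\sum_{l,i}\frac1{\alpha_{l,i}+n^{(N)}_{l,i}},$$
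where $n^{(N)}_l$ counts the first $N$ entries of stack $l$. The law of $\Phi$ does not depend on the agent's behavior. Since $\mathbb E[1/(1+\mathrm{Bin}(N,x))]\le1/(Nx)$, we have $\mathbb E[\Phi\mid\theta]\le D/(\alpha_*\xi N)$ whenever $\min\theta_{l,i}\ge\xi$. By Jensen's inequality, the expectation of (4) is at most
$$\frac\delta{2K}+2S\sqrt{\frac{KD}{\alpha_*\xi F}}\le\frac\delta K.$$
Summing over $r$ proves faithfulness.

For (3), let $U_r$ be the optimal value in world $r$ for an agent who is told the parameter of each of the first $r$ frozen dice when it freezes. Then $U_0=\max_\pi\widehat V_f^\pi$ and $U_K\ge\sup_\pi V_f^\pi$.

The decision problems for $r-1$ and $r$ agree before $\sigma$. Afterwards both are finite MDPs, in which controllers are optimal. The bound (4) holds for every controller, so it also holds for the optimal continuation values. Its expectation was bounded for arbitrary behavior before $\sigma$. Thus $|U_r-U_{r-1}|\le\delta/K$, and (3) follows. □

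**Corollary 1.** *Suppose that some policy has $V_{C_j}\le c_j-\tau$ for all $j$, where $\tau\ge2\delta$. Solve (1) with the model of Theorem 1 and budgets $c_j-\delta$. The LP is feasible, and the controller of every optimal solution satisfies*
$$V_{C_j}^\pi\le c_j\quad\forall j,\qquad V_R^\pi\ge\mathrm{OPT}-2\delta(1+1/\tau).$$

*Proof.* Mix any feasible policy $\pi^\circ$ with the strictly feasible one, giving the latter weight $2\delta/\tau$. The mixture $\pi'$ has costs at most $c_j-2\delta$ and reward at least $V_R^{\pi^\circ}-2\delta/\tau$.

Apply (3) to every convex combination of $R$ and the payoffs $1-C_j$. By the minimax theorem on the occupancy polytope, a single controller has $\widehat V_R\ge V_R^{\pi'}-\delta$ and $\widehat V_{C_j}\le c_j-\delta$ for all $j$. So the LP is feasible, with value at least $\mathrm{OPT}-2\delta/\tau-\delta$. Faithfulness gives both claims. □

**Remark.** For a fixed prior, $1/\xi$ is polynomial in $1/\delta$. For coins we can take $\xi=\delta/(4K^2)$ and $F=\lceil128S^2K^6/\delta^3\rceil$, so (2) gives $O(K^2\log(SK/\delta))$ bits. Letting $\gamma\to1$ shows that the same model certifies the probability of ever entering an absorbing failure state.

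### 4.2 Lower Bounds

Throughout this subsection there are $K\ge3$ coins, and
$$g=100K,\qquad S\ge g^{28},\qquad\delta\le\frac1{10g}. \tag{5}$$
Let $w$ be the largest power of two not exceeding $\sqrt S$, so that $w\ge g^{14}/2$. We have not optimized the constants.

**Tests.** A *test* is a randomized procedure with $m$ internal states that can read the current node, roll coins, and eventually accept or reject. It is a controller in a CMDP with $3m+2$ states. A state holds the internal state and the last outcome, if any. An action names the next internal state and the coin to roll, if any. Acceptance is an absorbing state with payoff 1.

Letting $\gamma\to1$ shows that a faithful model predicts the acceptance probability within $\delta$ whenever $3m+2\le S$. All tests below have $O(gw)$ internal states and satisfy this condition.

**Amplifiers.** A *tick* is a $\pm1$ random variable. An *amplifier of width $v$* adds independent ticks until their sum reaches $\pm v$, outputs the sign, and resets. By the gambler's ruin formulas, it multiplies the log-odds by $v$ and uses at most $v^2$ inputs per output in expectation.

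Given a coin and a reference $p\in(0,1)$, keep each head with probability $1-p$ as $+1$, and each tail with probability $p$ as $-1$. The resulting ticks have log-odds
$$u=\operatorname{logit}\theta-\operatorname{logit}p,\qquad |u|\ge4|\theta-p|.$$
Passing them through an amplifier of width $w$ gives *basic ticks*, with mean $\beta=\tanh(wu/2)$. This takes $O(w)$ internal states.

#### Factored models

Fix a faithful factored model. Under repeated rolls of coin $k$, coordinate $k$ enters a closed communicating class. Let $\bar p_k\in(0,1)$ be the long-run frequency of heads that the model predicts in that class. Under the true law, $\bar p_k$ is an estimate of $\theta_k$ that takes at most $|\widehat B_k|$ values.

Let $\rho$ be the least number such that
$$\Pr(|\theta_k-\bar p_k|>\rho)\le1/g\quad\text{for all }k.$$
These errors have no atoms, so equality holds for some coin, say coin 1. Write $E=\{|\theta_1-\bar p_1|>\rho\}$, so that $\Pr(E)=1/g$. Since $\Pr(|\theta_k-\bar p_k|\le\rho)\le2\rho|\widehat B_k|$, we also have
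$$|\widehat B_k|\ge\frac1{4\rho}\quad\text{for all }k. \tag{6}$$

Our tests first roll coin 1 into its closed class. They then generate basic ticks from it with reference $\bar p_1$, discarding a geometric number of rolls before each roll that they use.

In the model, any finite number of these ticks converges in law to independent fair ticks as the geometric mean grows. We bound model probabilities in this limit. This is legitimate because our tests consume almost surely finitely many fair ticks. In the true process, the ticks are i.i.d. given $(\theta_1,\bar p_1)$, and $|u|\ge4\rho$ on $E$.

**Lemma 2.** $\rho\le1/(4w)$.

*Proof.* Accept if two basic ticks agree. The model predicts $1/2$, and the true probability is $(1+\mathbb E\beta^2)/2$. Hence $\tanh^2(2w\rho)/g\le2\delta\le1/(5g)$, which gives $2w\rho\le1/2$. □

The next lemma shows that any automaton that estimates its coin well can serve as rewritable memory. Color the elements of $\widehat B_k$. To *write* a color, roll coin $k$ until its coordinate has that color.

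**Lemma 3.** *Let $Q\ge2$ and $\nu\ge1$ be integers with $72g^7Q^6\rho^2\nu\le1$. For each $k$ there is a $Q$-coloring of $\widehat B_k$ such that, with true probability at least $1-8/g$, the trajectory of coordinate $k$ allows every sequence of $\nu$ writes to finish.*

*Proof.* Put $q=gQ^2$. Cut the trajectory into consecutive disjoint blocks, each ending as soon as it contains $q$ distinct nodes. Let $G$ be the event that a closed class is entered before $2\nu$ blocks are complete. Let $A_x=G\cap\{|\bar p_k-x|\le\rho\}$, and write $P_x$ for the law given $\theta_k=x$.

Augment the chain with the block number and the set of nodes seen in the current block. These two quantities define layers of at most $q$ states. The event $A_x$ is decided within $2\nu q$ stays.

For $x\in[1/g,1-2/g]$, put $x'=x+3\rho$, which is less than 1 by Lemma 2. Replacing $x$ by $x'$ changes each transition probability by a relative amount of at most $3\rho g$. Lemma 1 and the hypothesis give
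$$P_x(A_x)\le P_{x'}(A_x)+6\rho gq\sqrt{2\nu q}\le P_{x'}(|\bar p_k-x'|>\rho)+1/g.$$
Integrate over $x$, and add $3/g$ for the omitted values. This gives $\Pr(G,\ |\bar p_k-\theta_k|\le\rho)\le5/g$, and hence $\Pr(G)\le6/g$.

Now color the nodes independently and uniformly. A complete block misses some color with probability at most $Qe^{-gQ}\le1/g$. By Markov's inequality and averaging, there is a fixed coloring under which more than $\nu$ of the first $2\nu$ blocks miss a color with probability at most $2/g$.

Outside these two failure events, at least $\nu$ blocks contain every color. The $j$-th write finishes by the end of the $j$-th such block. □

**Theorem 2.** *Under (5), every $(S,\delta)$-faithful factored model satisfies, for every $k$,*
$$\log_2|\widehat B_k|\ \ge\ \frac13\left(\frac87\right)^{\lfloor(K-1)/2\rfloor}\log_2S.$$

*Proof.* Let $r=\lfloor(K-1)/2\rfloor$, and suppose for contradiction that $g/\rho\le w^{(8/7)^r}$.

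Choose powers of two $w_1,\dots,w_h\ge2$ with $h\le r$, and put $\Omega_0=w$ and $\Omega_i=\Omega_{i-1}w_i$, so that
$$w_i^6\le\Omega_{i-1},\qquad g/\rho\le\Omega_h\le2g/\rho.$$
Such a choice exists. By Lemma 2, $\Omega_0<g/\rho$. Since $\log_2w\ge35$, the largest admissible $w_i$ gives $\Omega_i\ge\Omega_{i-1}^{8/7}$. The last factor can be reduced to avoid overshooting.

*The test.* Pass the basic ticks through successive amplifiers of widths $w_1,\dots,w_h$. Accept if the first $g$ final outputs all agree.

The position of amplifier $i$ is stored as the color of coin $2i$, and coin $2i+1$ is its scratch space. Both use $Q_i=2w_i+1\le3w_i$ colors, named $-w_i,\dots,w_i$ so that the initial color is 0. On input $x$, write the position plus $x$ to the scratch coin. If the result is $\pm w_i$, write 0 as the position and pass the sign on. Otherwise copy the result back.

The target of each write can be read from the other coin. The test therefore only remembers the level, the sign and the stage of the update, in addition to the basic amplifier and the final tally.

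*Predicted acceptance.* A write that finishes is correct, and a write that never finishes prevents acceptance. Fair inputs give fair outputs. The model therefore predicts acceptance with probability at most $2^{1-g}$.

*True acceptance.* Condition on $(\theta_1,\bar p_1)$ in $E$, and first suppose that all writes finish. The final outputs have absolute log-odds $|u|\Omega_h\ge4g$, so they agree except with probability at most $ge^{-4g}$.

By Wald's identity, amplifier $i$ receives at most $g(\Omega_h/\Omega_{i-1})^2$ inputs in expectation. Except with probability $1/g$, it receives at most $\nu_i=g^2(\Omega_h/\Omega_{i-1})^2$. Each input causes one write on each of its two coins. Lemma 3 supplies suitable colorings, because
$$72g^7Q_i^6\rho^2\nu_i\le\frac{72\cdot729\cdot4\,g^{11}w_i^6}{\Omega_{i-1}^2}\le\frac{209952\,g^{11}}w\le1.$$

The trajectories of these coins are independent of coin 1. The total conditional probability of failure is thus at most $17h/g+ge^{-4g}<1/2$, and the test accepts with probability at least $1/(2g)$.

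Since $1/(2g)-2^{1-g}>\delta$, this contradicts faithfulness. Therefore $g/\rho>w^{(8/7)^r}$. The claim follows from (6) and $w/(4g)\ge S^{1/3}$. □

#### Freezing models

A freezing rule may couple the coins, and so it can interrupt a test by freezing the coins that the test uses as memory. The next proof shows that any such interruption can itself be detected.

**Theorem 3.** *Under (5), every $(S,\delta)$-faithful freezing model has $\log_2|\widehat B|\ge\frac1{20}K^2\log_2S$.*

*Proof.* Let $J=\lfloor K/4\rfloor$ and $N_j=w^{j+1}$ for $0\le j\le J$. Call a node *$j$-bad* if some coin $k>2j$ is frozen with size less than $N_j$. Let $\varepsilon_j$ be the maximum probability of reaching a $j$-bad node by rolling only active coins with index above $2j$. This is a finite reachability problem, so a strategy that depends only on the node attains the maximum. All its rolls are recorded, so its true and predicted laws agree.

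Test $j$ follows this strategy and rejects if no $j$-bad node is reached. Otherwise it generates basic ticks from an offending coin $k$, with the frozen prediction $p$ as reference. These ticks are exactly fair in the model.

In the true process, $\theta_k\sim\mathrm{Beta}(a,b)$ at that point, with $a+b\le N_j+1$ and $p=a/(a+b)$. The density of $u$ is largest at 0. By Stirling's formula, its value there satisfies
$$\frac{p^a(1-p)^b}{\mathrm B(a,b)}\le\sqrt{\frac{ab}{2\pi(a+b)}}\le\frac{\sqrt{N_j}}2.$$
Consequently,
$$\Pr(|u|\le x)\le x\sqrt{N_j}. \tag{7}$$

For $j=0$, accept if two ticks agree. By (7), $|wu|\ge4$ except with probability $4/\sqrt w$, so $\mathbb E\beta^2\ge1/2$. Faithfulness gives $\varepsilon_0\le4\delta\le1/g$.

For $j\ge1$, generate $T=N_{j-1}$ ticks. Roll coin $2j-1$ after each $+1$ and coin $2j$ after each $-1$. Both coins start with size zero, so their sizes record the number of ticks and their sum $Y$. Reject if either coin is found frozen before all $T$ ticks are recorded. Otherwise accept if $|Y|\ge\sqrt{gT}$. By Chebyshev's inequality, the model predicts acceptance with probability at most $1/g$.

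In the true process, the test can reach a $j$-bad node and still reject in three ways.

1. A counting coin is frozen early. The node is then $(j-1)$-bad. This has probability at most $\varepsilon_{j-1}$, because only coins above $2j-2$ have been rolled and each recorded roll follows its predictive law given the entire past.
2. $|\beta|<2\sqrt{g/T}$. This threshold is at most $1/2$, so $|u|\le8\sqrt{g/T}/w$. By (7), the probability is at most $8\sqrt{g/w}\le1/g$.
3. $|\beta|\ge2\sqrt{g/T}$ but $|Y|<\sqrt{gT}$. By Chebyshev's inequality, the probability is at most $1/g$.

Faithfulness now gives $\varepsilon_j\le\varepsilon_{j-1}+3/g+\delta$. Hence $\varepsilon_J\le(4J+1)/g<1/2$.

Finally, roll the coins above $2J$ until all of them are frozen. There are at least $K/2$ such coins, and with probability at least $1/2$ they all reach size at least $N_J$. Under the uniform prior, the number of heads in the first $n$ rolls of a coin is uniform on $\{0,\dots,n\}$. Each such final node therefore has probability at most $N_J^{-K/2}$. It follows that
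$$|\widehat B|\ge\tfrac12N_J^{K/2}\ge\tfrac12w^{K^2/8}\ge S^{K^2/20}.\qquad\square$$

**Remark.** Suppose that (5) holds and $\delta\ge1/S$. Theorems 1 and 3 show that the smallest faithful freezing model uses $\Theta(K^2\log S)$ bits. By Theorem 2, every faithful factored model uses $2^{\Omega(K)}\log S$ bits.

## 5 An Example Domain

Proposition 1 turns a test into an unsafe LP solution by creating ties. We now show that better tie-breaking does not remove the problem. The *cap-$N$ model* freezes each coin when its size reaches $N$.

The *alarm domain* has four coins, each with an alarm that can be rung once. After each scheduled roll of a coin whose alarm has not rung, the agent may ring it. Ringing triggers three extra rolls $x_1,x_2,x_3\in\{0,1\}$ of that coin and pays $x_2(x_1-x_3)$. There are no other rewards. Rescaling rewards to $[0,1]$ does not change the solutions of the LP.

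The agent may quit at the start, at zero cost. Otherwise the following schedule runs, with every round carried to completion.

1. Until alarm 1 has rung, roll coin 1, and on heads also roll coins 3 and 4.
2. Until alarm 2 has rung, repeat this round. Roll coin 2. Roll coin 1, and on tails roll coin 3. Roll coin 1 again, and on tails roll coin 4.
3. Record whether alarms 3 and 4 *agree*, meaning that both or neither have rung. Then roll each of coins 3 and 4 until its alarm has rung.

The process ends in an absorbing state that costs 1 per step if the alarms agreed. All other costs are zero, and the budget is $0.55$. This CMDP does not depend on $N$.

**Theorem 4.** *For every sufficiently large $N$, and all $\gamma$ sufficiently close to 1 given $N$, LP (1) for the cap-$N$ model of the alarm domain has a unique optimal solution. The true cost of its controller exceeds $0.65$.*

*Proof.* Put $n=N-1$. Consider the predicted payment for ringing an alarm when its coin has size $m$.

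- If $m<n$, the three extra rolls follow the exact Bayesian law. They are exchangeable, so the mean payment is zero.
- If $m=N$, they are i.i.d., so the mean payment is again zero.
- If $m=n$, only $x_1$ is recorded. The mean payment is $\mathbb E\theta^2-\mathbb E[\mathbb E[\theta\mid x_1]^2]=\mathbb E\,\mathrm{Var}(\theta\mid x_1)>0$, where all expectations use the current posterior.

Draw the recorded outcomes of each coin in advance, and let $G_k>0$ be the last quantity evaluated at the first $n$ outcomes of coin $k$. The predicted undiscounted reward is
$$\sum_k\mathbb E\big[G_k\,\mathbf 1\{\text{alarm }k\text{ rings at size }n\}\big].$$
It is maximized exactly by ringing every alarm at size $n$, which the schedule permits. Call this behavior $\pi^*$.

There are finitely many deterministic controllers, and their unnormalized discounted rewards converge to the undiscounted ones. For $\gamma$ near 1, the occupancy measure of $\pi^*$ is therefore the unique reward-maximizing vertex of the occupancy polytope.

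Under $\pi^*$, each of the first two stages has $n$ rounds. Let $H$ count the scheduled heads of coin 1 in stage 1. Let $Y_3$ and $Y_4$ count its heads in the two positions of stage 2. By the end of stage 2, coin $k\in\{3,4\}$ has had $H+n-Y_k$ scheduled rolls. Its alarm has thus rung exactly when $Y_k\le H$.

In the model, given stage 1, $Y_3$ and $Y_4$ are independent $\mathrm{Bin}(n,p)$ variables with $p=(H+x_1+1)/(n+3)$. We have $|np-H|\le2$, and $np(1-p)\to\infty$ in probability. By the central limit theorem, the probability of agreement tends to $1/2$.

In the true process, $H,Y_3,Y_4$ are exchangeable, and ties have vanishing probability. Without ties, the alarms agree unless $H$ is the middle value. The probability of agreement therefore tends to $2/3$.

For large $N$ and $\gamma$ near 1, $\pi^*$ satisfies the constraint in (1) and so is its unique optimum. Its true cost exceeds $0.65$. □

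## 6 Conclusion and Future Work

A finite belief model can make the approximate LP a valid safety certificate at every horizon. Refining each parameter's posterior separately achieves this only at exponential cost in bits, if at all, because each refinement also gives the controller more memory. Staggered freezing avoids that cost, and its quadratic number of bits is optimal among freezing rules.

Our lower bounds use shared parameters and discount factors close to 1, and they cover the factored and freezing families. We do not know whether a model with arbitrary coupled slips can use $o(K^2\log S)$ bits. It is also open whether faithful factored models exist for all $K$, $S$ and $\delta$.
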